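\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\begin{document}

\title{Motion camouflage between teams in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer can hide its motion from an observer by staying in line with that observer and a fixed point. We find every way in which all members of one team can do this against all members of another, for teams of at least five moving point agents, with no four agents in a plane and no agent at one of its fixed points. There are exactly two families of motions: either all agents follow one common signal, or they run along curves on a fixed quartic surface. Both families exist for arbitrarily large teams, and the number five cannot be lowered.
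\end{abstract}

\section{Introduction}

Srinivasan and Davey \cite{SD} observed that one animal, the shadower, can follow another, the shadowee, while producing the retinal image of a stationary object. It need only remain on the line that joins the shadowee to a fixed point. Dragonflies have been recorded flying in this way \cite{MCS}. Glendinning \cite{Gl} described all such paths for one shadower and one shadowee. They depend on one free function of time, which can be spent on some further goal. Carey and Srinivasan \cite{CS} spent it on saving energy, and found that the shadower must then accelerate at right angles to the line of sight. Gaspard \cite{Ga} has since computed when camouflage repays its cost if the shadowee may take fright.

What remains of this freedom when there are several shadowers and several shadowees? An animal approaching a group is seen by all its members, and a path that deceives one will usually be obvious to the next. If $m$ shadowers are each to be camouflaged against $n$ shadowees, then $3(m+n)$ coordinates must satisfy $2mn$ constraints. For five against five there are fifty constraints on thirty coordinates. Before we can ask which team motion is cheapest, we need to know which ones exist.

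Justh and Krishnaprasad \cite{JK}, and with Reddy \cite{RJK}, gave feedback laws for camouflage against a point at infinity. Mischiati and Krishnaprasad \cite{MK} analysed two agents that apply such a law to each other, and Halder and Dey \cite{HD} implemented this on robots. These works study particular controllers, and do not describe the motions that the constraints allow to a team. When all fixed points are at infinity, that question belongs to the linear theory of parallel redrawings \cite{Wh}. With finite fixed points it is nonlinear. Wang and Sitharam \cite{WS} characterised the rigidity of such pinned incidence systems for generic pins. The fixed points of two large teams are never generic, so that theory does not apply.

The closest geometric result known to us is due to Bobenko, Pottmann and R\"orig \cite[Theorem 2.4]{BPR}, who build on work of Degen. In our language, it describes generic formations in which every two agents have coplanar displacements, as they do if team-mates are also camouflaged against each other. Its solutions, the projective translation nets, form our first family. We impose nothing between team-mates, and this admits a second family. The analogous problem for bars of fixed length is the classification of flexible complete bipartite frameworks, which in the plane leads to Dixon's two mechanisms \cite{KO}. Quadrics govern the infinitesimal motions there \cite{BR}, as they will here.

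We solve the team problem for $m,n\ge5$ and formations with no four agents in a plane. The paths need only be continuous. In the second family all agents stay on a desmic quartic surface or one of its degenerations. The surface is classical: Humbert \cite{Hu} parametrised it by elliptic functions and studied its line geometry (see also \cite{DK}). We claim no novelty for the surface or for the elliptic identities that we use. Our contribution is to show that it carries camouflaged motions of arbitrarily large teams, and that under our hypotheses there is no third family.

\section{Background}

For a shadower at $\mathbf r_D$, a shadowee at $\mathbf r_T$ and a fixed point $\mathbf r_P$, the camouflage constraint is \cite{Gl,CS}
\begin{equation}\label{eq:k}
\mathbf r_P-\mathbf r_D(t)=k(t)\,\bigl(\mathbf r_P-\mathbf r_T(t)\bigr).
\end{equation}
We take camouflage to mean this collinearity. The further inequality $k<1$, which puts the shadower and the fixed point on the same side of the shadowee, can be imposed on the solutions afterwards.

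To treat finite and infinite fixed points together, we work in real projective space $\PP^3$. The point with homogeneous coordinates $Z\in\R^4\setminus\{0\}$ is written $[Z]$, and an ordinary position $\mathbf r$ is $[(1,\mathbf r)]$. The shadowers are $x_i=[X_i]$ for $1\le i\le m$, and the shadowees are $y_j=[Y_j]$ for $1\le j\le n$. An agent of either team is written $z_e=[Z_e]$. Each shadowee judges by its own image alone, so each pair $(i,j)$ has its own fixed point $p_{ij}=[P_{ij}]$.

Given the fixed points, a \emph{placement} is a choice of positions such that
\begin{itemize}
\item[(P1)] no four agents lie in a plane;
\item[(P2)] for all $i,j$, the point $p_{ij}$ lies on the line $x_iy_j$ and differs from $x_i$ and $y_j$.
\end{itemize}
By (P1) the agents are distinct and no three are collinear. Condition (P2) says that
\begin{equation}\label{eq:P}
P_{ij}=\rho_{ij}X_i-\sigma_{ij}Y_j,\qquad \rho_{ij}\sigma_{ij}\neq0 .
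\end{equation}
An \emph{engagement} is a continuous path of placements, on an interval of time, in which no agent is at rest throughout.

We call a motion \emph{concerted} if there are constant vectors $Z_e$ and a continuous $W(t)\in\R^4$ with
\begin{equation}\label{eq:conc}
z_e(t)=[Z_e+W(t)]\qquad\text{for every agent } e .
\end{equation}
Translations and dilations of the whole formation are examples.

The second family is built from three ingredients. The first is a symmetric bilinear form $\ip{\cdot}{\cdot}$ of signature $(2,2)$ on $\R^4$. Its quadric $\mathcal Q=\{\ip UU=0\}$ carries two rulings by real lines. The second is a matrix $S$, self-adjoint for this form. The third is a line $\Pi_e\subset\mathcal Q$ for each agent, taken from one ruling for the shadowers and from the other for the shadowees. Put
\[
G=\cos\theta\,I+\sin\theta\,S,\qquad G'=\partial G/\partial\theta .
\]
We call a motion \emph{desmic} if, for some such data and some continuous clock $\theta(t)$, the matrix $G$ is always invertible and
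\begin{itemize}
\item[(D1)] $Gz_e$ lies on $\Pi_e$ and is a simple zero of the restriction to $\Pi_e$ of the form $\ip{G'G^{-1}U}{U}$;
\item[(D2)] $Gz_e$ lies on none of the lines assigned to the other team.
\end{itemize}
So each agent finds its position from the clock by solving one quadratic equation.

\begin{theorem}\label{thm}
Let $m,n\ge5$. Consider a continuous motion of $m$ shadowers and $n$ shadowees in which no four agents are ever coplanar and no agent is at rest throughout. It is an engagement, for some choice of fixed points, if and only if it is concerted or desmic. It cannot be both.

Engagements of each kind exist for all $m,n\ge5$. For $m=4$ and every $n\ge1$ there are engagements of neither kind.
\end{theorem}

We prove the classification in section \ref{sec:proc} and give the examples in section \ref{sec:ex}.

\section{Procedure}\label{sec:proc}

Throughout this section $m,n\ge5$. The two teams enter the problem symmetrically. We first show that an engagement is either concerted or has all its tangent lines on a moving quadric. We then find how that quadric must move.

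\subsection{Displacements of a camouflaged formation}

A \emph{displacement} of a placement is a family of vectors $U_e$, each taken modulo $Z_e$ and not all zero, such that
\begin{equation}\label{eq:disp}
\spn(X_i,Y_j,U_{x_i})=\spn(X_i,Y_j,U_{y_j})\qquad\text{for all } i,j .
\end{equation}
If $U_e\not\equiv0$ we say that $e$ \emph{moves}, and its \emph{line} $\ell_e$ joins $z_e$ to $[U_e]$. By \eqref{eq:disp}, any two lines from opposite teams are coplanar. Also, an agent that does not move lies on all the lines of the other team.

Displacements arise in two ways. A second placement $z'\neq z$ gives one with $U_e=Z'_e$, by \eqref{eq:P}. Linearising the equations $X_i\wedge Y_j\wedge P_{ij}=0$ gives
\begin{equation}\label{eq:flex}
\rho_{ij}U_{x_i}-\sigma_{ij}U_{y_j}\in\spn(X_i,Y_j).
\end{equation}
We call the solutions of \eqref{eq:flex} \emph{flexes}. Every nonzero flex is a displacement.

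\begin{lemma}\label{lem:disp}
Every displacement is of one of two types.
\begin{itemize}
\item \emph{Central:} all its lines pass through a point $w$, and the agents that move are exactly those not at $w$.
\item \emph{Ruled:} all agents move, and a smooth quadric contains the shadowers' lines in one ruling and the shadowees' lines in the other.
\end{itemize}
\end{lemma}

\begin{proof}
We use the fact that a line coplanar with each of three concurrent, non-coplanar lines passes through their common point.

If two members of a team do not move, then no member of the other team moves, since it would be collinear with them. For the same reason nobody moves at all, which is excluded. So at least four members of each team move.

Suppose that some agent, say $y_1$, does not move. The shadowers' lines pass through $y_1$, and by (P1) no three of them are coplanar. Hence the shadowees' lines pass through $y_1$ too. A shadower that did not move would lie on the line $y_2y_1$, which is impossible. The displacement is central.

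Now let all agents move, and suppose that two distinct lines of one team, say the shadowers, meet at $w$. Their plane contains at most one shadowee. The lines of the other shadowees are not in that plane, so they pass through $w$. They carry at least four agents, so three of them are non-coplanar. Thus all the shadowers' lines pass through $w$, and then by the same argument so do all the shadowees' lines. If $w$ were an agent, \eqref{eq:disp} would put the whole of the other team on that agent's line. So $w$ is not an agent, and the displacement is central.

In the remaining case, distinct lines of the same team are skew. Each team has at least three distinct lines, since a line carries at most two agents. Three shadowers' lines determine a smooth quadric, whose opposite ruling consists of their transversals. That ruling contains the shadowees' lines. Every shadower's line meets three of these, and so belongs to the first ruling.
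\end{proof}

\subsection{Camouflage with a central flex}

\begin{lemma}\label{lem:central}
If some placement has a central flex, then every engagement with the same fixed points is concerted.
\end{lemma}

\begin{proof}
Call a pair $(i,j)$ \emph{good} for a point $w$ if $w$ is not on the line $x_iy_j$. By (P1), the pairs that are not good are those containing the agent at $w$, if there is one. Otherwise there is at most one such pair.

Let the central flex have centre $[W]$. Scale the coordinates so that $U_e\equiv W$ for every agent that moves. For a good pair, \eqref{eq:flex} gives $p_{ij}=[X_i-Y_j]$. Renumber so that all pairs with $i\le3$ and $j\le2$ are good. For $i=2,3$, the point $q_i=[X_1-X_i]$ then lies on both lines $p_{1j}p_{ij}$, $j=1,2$. In any placement $z'$ these lines lie in the planes $x'_1x'_iy'_j$, which meet in the line $x'_1x'_i$. Hence $x'_1x'_i$ always passes through $q_i$.

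It follows that for any two placements the points $x'_1,x'_i,x''_1,x''_i$ are coplanar. If the displacement from $z'$ to $z''$ were ruled, the first three shadowers would share one line, contrary to (P1). So the displacement between any two distinct placements is central.

Now take an engagement and let $z$ be its placement at a chosen time, with coordinates $Z_e$. Whenever $z(t)\ne z$, let $w(t)=[W(t)]$ be the centre of the displacement from $z$ to $z(t)$. The reverse displacement has the same lines and the same centre, so an agent that moves neither starts nor ends at $w(t)$. Therefore
\[
z_e(t)=[Z_e+c_e(t)W(t)],\qquad c_e(t)\neq0,\qquad\text{whenever } z_e\neq w(t).
\]
For a pair good for $w(t)$, the vectors $X_i,Y_j,W(t)$ are independent, and (P2) at time $t$ gives $\rho_{ij}c_{x_i}(t)=\sigma_{ij}c_{y_j}(t)$.

For two times $t,t'$, the pairs good for both centres form a connected graph on the agents that are at neither centre. So the vectors $c(t)$ and $c(t')$ are proportional where both are defined. Each $c(t)$ lacks at most one entry, and every entry is defined at some time. Take one of these vectors and fill its missing entry, if any, from another. Every $c(t)$ is proportional to the resulting vector $c$, since this holds on two overlapping sets that cover its domain. Replace $Z_e$ by $Z_e/c_e$ and rescale $W(t)$. Then \eqref{eq:conc} holds for all agents with $z_e\neq w(t)$.

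If $z_e=w(t)$, then $z_e(t)=z_e$, and \eqref{eq:conc} holds unless $W(t)=-Z_e$. But $e$ moves at some other time, when it belongs to a good pair with an agent $f$. Their fixed point is thus $[Z_f-Z_e]$, and $W(t)=-Z_e$ would put $f$ there, contrary to (P2). Finally, set $W(t)=0$ when $z(t)=z$. For any two agents, \eqref{eq:conc} locates $W(t)$ as the intersection of two non-parallel affine lines in $\R^4$ that vary continuously. So $W$ is continuous.
\end{proof}

The second half of this proof is a version of \cite[Theorem 2.4]{BPR} that needs no genericity beyond our definitions.

\subsection{Camouflage with ruled flexes}

\begin{lemma}\label{lem:ruled}
Suppose that no placement has a central flex. Then every engagement has the form $z(\tau(t))$, where $\tau(t)$ is continuous and $z(\tau)$ is an analytic path of placements, on an open interval, whose velocity is everywhere a ruled flex.
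\end{lemma}

\begin{proof}
Suppose that a placement has a two-dimensional space of flexes. No nonzero flex vanishes at $x_1$, so the lines $\ell_{x_1}$ of these flexes are all the lines through $x_1$ in some plane $H$. Given $i\ge2$, choose a nonzero flex with $\ell_{x_1}$ in the plane $x_1x_iy_1$. By \eqref{eq:disp}, this plane contains $\ell_{y_1}$, and hence $\ell_{x_i}$. Coplanar lines of one ruling coincide, so $x_i\in\ell_{x_1}\subset H$. Thus $H$ contains all the shadowers, contrary to (P1).

Every space of flexes therefore has dimension at most one. By the implicit function theorem, the set of placements is locally an analytic subset of a regular analytic arc. So it is locally a single point or the whole arc. The connected component containing the engagement is thus an analytic curve. Parametrise it by arc length $\tau$, going round repeatedly if it is closed, and lift the engagement to this parameter.
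\end{proof}

From now on a dot means $d/d\tau$. The tangent lines of the agents lie on a unique quadric, which depends analytically on $\tau$. It contains real lines, so its symmetric matrix $Q(\tau)$ has signature $(2,2)$, and we may take $\det Q=1$. Fix $\tau_0$, let $\ip\cdot\cdot$ be the form with matrix $Q_0=Q(\tau_0)$, and solve
\[
\dot F=\tfrac12FQ^{-1}\dot Q,\qquad F(\tau_0)=I .
\]
Both $F^TQ_0F$ and $Q$ solve $2\dot M=\dot QQ^{-1}M+MQ^{-1}\dot Q$ with initial value $Q_0$, so they are equal. Put $K=\dot FF^{-1}$. Then $Q_0K=\frac12F^{-T}\dot QF^{-1}$ is symmetric, and $\tr K=\frac12(\log\det Q)^{\textstyle\cdot}=0$.

We say that an analytic motion is \emph{framed} by an analytic invertible matrix $F(\tau)$ if the following hold: $K=\dot FF^{-1}$ is self-adjoint and traceless, all velocities are nonzero, and $F$ carries the tangent lines of the two teams into opposite rulings of $\mathcal Q$. We have shown that the path in Lemma \ref{lem:ruled} is framed.

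\subsection{The camouflage condition in the moving frame}

Choose linear coordinates in which $\ip U{V}=U_0V_3+U_3V_0-U_1V_2-U_2V_1$, and parametrise $\mathcal Q$ by
\[
E(a,b)=(1,a,b,ab),\qquad\text{so that}\qquad \ip{E(a,b)}{E(\alpha,\beta)}=(a-\alpha)(b-\beta).
\]
The rulings are $a=\text{const}$ and $b=\text{const}$. We work near one value of $\tau$, and choose the coordinates so that every $Fz_e$ has finite $a$ and $b$. Subscripts $a,b$ denote partial derivatives. In the basis $E,E_a,E_b,E_{ab}$, the only nonzero products are $\ip E{E_{ab}}=1$ and $\ip{E_a}{E_b}=-1$.

Let $h(a,b)=-\frac12\ip{KE}E$. This is a polynomial of degree at most two in each variable, with coefficients depending on $\tau$. The condition $\tr K=0$ reads $\ip{KE}{E_{ab}}=\ip{KE_a}{E_b}$, and so
\begin{equation}\label{eq:KE}
KE=-\tfrac12h_{ab}E+h_bE_a+h_aE_b-2hE_{ab}.
\end{equation}
An agent at $Z=F^{-1}E(a,b)$ therefore has
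\begin{equation}\label{eq:vel}
F\dot Z=\tfrac12h_{ab}E+(\dot a-h_b)E_a+(\dot b-h_a)E_b+2hE_{ab}.
\end{equation}
Write $(a,b)$ for the coordinates of a shadower $x$, and $(\alpha,\beta)$ for those of a shadowee $y$. Superscripts $x,y$ show where a function is evaluated. Name the rulings so that the shadowers' tangent lines go to lines $a=\text{const}$. By \eqref{eq:vel}, the motion is framed exactly when all agents satisfy
\begin{equation}\label{eq:framed}
\begin{aligned}
h^x&=0, & \dot a&=h_b^x, & u&:=\dot b-h_a^x\neq0,\\
h^y&=0, & \dot\beta&=h_a^y, & v&:=\dot\alpha-h_b^y\neq0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:cond}
In a framed motion, a shadower and a shadowee at distinct positions stay collinear with a fixed point different from both if and only if $a\ne\alpha$, $b\neq\beta$ and
\begin{equation}\label{eq:main}
\frac{\dot u}{u}+\frac{2\dot b}{\beta-b}=\frac{\dot v}{v}+\frac{2\dot\alpha}{a-\alpha}.
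\end{equation}
\end{lemma}

\begin{proof}
Take $X=F^{-1}E(a,b)$ and $Y=F^{-1}E(\alpha,\beta)$. By \eqref{eq:P}, we need nowhere vanishing functions $\rho,\sigma$ for which $\rho X$ and $\sigma Y$ have the same derivative. The image of this derivative under $F$ lies on both rulings, so it is $\chi E(a,\beta)$ for some function $\chi$. We have
\[
E(a,\beta)=E^x+(\beta-b)E_b^x=E^y+(a-\alpha)E_a^y .
\]
By \eqref{eq:vel}, the requirement is thus equivalent to
\[
\rho u=\chi(\beta-b),\qquad \dot\rho+\tfrac12\rho h^x_{ab}=\chi,\qquad
\sigma v=\chi(a-\alpha),\qquad \dot\sigma+\tfrac12\sigma h^y_{ab}=\chi .
\]
These force $\chi$, $\beta-b$ and $a-\alpha$ to be nonzero. Eliminating $\rho$ and $\sigma$ with the help of \eqref{eq:framed} leaves
\[
\frac{\dot\chi}{\chi}=\frac{\dot u}u-\frac{h^x_{ab}}2+\frac{2\dot b-h_a^x-h_a^y}{\beta-b},\qquad
\frac{\dot\chi}{\chi}=\frac{\dot v}v-\frac{h^y_{ab}}2+\frac{2\dot\alpha-h_b^x-h_b^y}{a-\alpha}.
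\]
A solution $\chi$ exists exactly when the right-hand sides agree. Now every polynomial of degree at most two in each variable satisfies
\[
(\alpha-a)(h_a^x+h_a^y)+(\beta-b)(h_b^x+h_b^y)
=2(h^y-h^x)+\tfrac12(\alpha-a)(\beta-b)(h_{ab}^y-h_{ab}^x).
\]
To check this, translate $(a,b)$ to the origin and test the nine monomials. Since $h^x=h^y=0$, the identity cancels all the terms in $h$, and \eqref{eq:main} remains.
\end{proof}

The next lemma interprets $\dot u/u$. Put $N=\ddot FF^{-1}=\dot K+K^2$, which is self-adjoint.

\begin{lemma}\label{lem:N}
If a shadower in a framed motion has constant $b$, then at that shadower
\[
KE\equiv-uE_b,\qquad NE\equiv-\dot uE_b\qquad \text{modulo }\spn(E,E_a).
\]
Likewise, at a shadowee with constant $\alpha$, we have $KE\equiv-vE_a$ and $NE\equiv-\dot vE_a$ modulo $\spn(E,E_b)$.
\end{lemma}

\begin{proof}
Let $\kappa=-\frac12h_{ab}$. By \eqref{eq:KE} and \eqref{eq:framed}, $KE=\kappa E+\dot aE_a-uE_b$ along the motion, which gives the first congruence. Differentiating this equation along the motion, and separately applying $K$ to it, gives
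\[
\dot KE\equiv-\dot aKE_a-\dot uE_b-u\dot aE_{ab},\qquad
K^2E\equiv-\kappa uE_b+\dot aKE_a-uKE_b .
\]
Differentiating \eqref{eq:KE} with respect to $b$ gives $KE_b\equiv-\kappa E_b-\dot aE_{ab}$. Substitute this and add. The statement for shadowees follows by symmetry.
\end{proof}

\subsection{Solving the condition for two teams}

We solve \eqref{eq:main} by applying the following lemma twice. Here $L^*$ is the adjoint of $L$ for $\ip\cdot\cdot$.

\begin{lemma}\label{lem:five}
Let $A$ and $B$ be disjoint sets of at least five points $E(a,b)$ each, with no four points of $A\cup B$ coplanar. Suppose that a linear map $L$ satisfies $LE\in\spn(E,E_b)$ on $A$ and $L^*E\in\spn(E,E_a)$ on $B$. Then $L$ is a multiple of the identity.
\end{lemma}

\begin{proof}
The space $\spn(E,E_b)$ is its own orthogonal complement, and is spanned by the vectors $E(a,b')$ as $b'$ varies. Write
\[
\ip{LE(a,b)}{E(a,b')}=(1,b')\,M(a)\,(1,b)^T,
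\]
where $M$ is a $2\times2$ matrix with entries of degree at most two. The condition $LE\in\spn(E,E_b)$ is then $M(a)(1,b)^T=0$. Define $\widetilde M(b)$ from $L^*$ in the same way, with $a$ and $b$ exchanged.

We regard polynomials as homogeneous forms on the complex surface $\PP^1\times\PP^1$. Plane sections of $\mathcal Q$ have bidegree $(1,1)$. The form $f=\ip{LE}{E}=\ip{L^*E}{E}$ has bidegree $(2,2)$ and vanishes on $A\cup B$. It is not a product of two nonzero forms of bidegree $(1,1)$, because two planes contain at most six of these points.

Each point of $A$ gives a root of $\det M$. At most two points share a value of $a$. If two do, then $M(a)=0$ and the root is at least double. So the quartic $\det M$ has five roots, counted with multiplicity, and vanishes identically.

Suppose that $M\neq0$. By unique factorisation $M=r(a)q(a)^T$, where $q$ is a pair of coprime forms of some degree $d\le2$, and $r$ is a pair of forms of degree $2-d$. Hence
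\[
f=\bigl((1,b)\cdot r(a)\bigr)\,\bigl((1,b)\cdot q(a)\bigr)\neq0 .
\]
If $d=1$, this is a product of the excluded kind. The same is true after regrouping if $d=0$ and the entries of $r$ have a common root. If $d=0$ and they have none, then all of $A$ lies on the line $(1,b)\cdot q=0$, which is impossible. So $d=2$, and $f$ has an irreducible factor of bidegree $(2,1)$.

Likewise, if $\widetilde M\ne0$, then $f\neq0$ and $f$ has an irreducible factor of bidegree $(1,2)$. A nonzero form of bidegree $(2,2)$ cannot have both factors. So one of $M,\widetilde M$ is zero. Then $f=0$, and therefore both are zero.

Since $f=0$, the map $L+L^*$ is scalar. Hence $LE$ lies in both $\spn(E,E_b)$ and $\spn(E,E_a)$ for all $a,b$. Every $E(a,b)$ is thus an eigenvector of $L$. Finitely many proper subspaces cannot contain them all, so $L$ is scalar.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm}]
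By Lemmas \ref{lem:central} and \ref{lem:ruled}, an engagement that is not concerted runs along a framed analytic path. On this path \eqref{eq:main} holds for all $i,j$. Let $E^i=E(a_i,b_i)$ and $\widetilde E^j=E(\alpha_j,\beta_j)$, and put
\[
V_i=\frac{\dot u_i}{u_i}E^i-2\dot b_iE^i_b,\qquad
\widetilde V_j=\frac{\dot v_j}{v_j}\widetilde E^j-2\dot\alpha_j\widetilde E^j_a .
\]
Multiplying \eqref{eq:main} by $(a_i-\alpha_j)(b_i-\beta_j)$ turns it into
\[
\ip{V_i}{\widetilde E^j}=\ip{E^i}{\widetilde V_j}.
\]
At a given $\tau$, define $L$ by $LE^i=V_i$ for $i\le4$. Testing against the basis $E^1,\dots,E^4$ shows that $L^*\widetilde E^j=\widetilde V_j$ for all $j$. Testing against $\widetilde E^1,\dots,\widetilde E^4$ then shows that $LE^i=V_i$ for all $i$. By Lemma \ref{lem:five}, $L=\gamma(\tau)I$. This means that
\[
\dot b_i=0,\qquad \dot\alpha_j=0,\qquad \dot u_i=\gamma u_i,\qquad \dot v_j=\gamma v_j .
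\]
The first two equations say that each $Fz_e$ stays on a fixed line $\Pi_e$ of $\mathcal Q$, with opposite rulings for the two teams.

By Lemma \ref{lem:N}, the last two equations say that $(N-\gamma K)E$ lies in $\spn(E,E_a)$ at each shadower, and in $\spn(E,E_b)$ at each shadowee. The map $N-\gamma K$ is self-adjoint, so Lemma \ref{lem:five} applies with the teams exchanged. It gives $N=\gamma K+\delta I$, that is,
\begin{equation}\label{eq:ode}
\ddot F=\gamma\dot F+\delta F .
\end{equation}
The matrix $K$ is not scalar, because $h_a=-u_i\neq0$ at each shadower. So the analytic functions $\gamma,\delta$ do not depend on our local coordinates, and these conclusions hold along the whole path.

Put $S=K(\tau_0)$. The linear equation \eqref{eq:ode} gives $F=\phi I+\psi S$, where $\phi,\psi$ are scalar solutions with nonzero Wronskian. Write $(\phi,\psi)=R(\cos\theta,\sin\theta)$, with $R>0$ and $\dot\theta\neq0$. Then
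\[
F=RG,\qquad K=(\dot R/R)\,I+\dot\theta\,G'G^{-1}.
\]
On $\mathcal Q$, the form in (D1) is therefore a nonzero multiple of $h$. It vanishes at each $Gz_e$. The zero on $\Pi_e$ is simple, since $h_a=-u_i$ at a shadower and $h_b=-v_j$ at a shadowee. Condition (D2) consists of the inequalities $a_i\neq\alpha_j$ and $b_i\neq\beta_j$ from Lemma \ref{lem:cond}. The engagement is desmic.
\end{proof}

\subsection{The converse}\label{sec:conv}

In a concerted motion, $X_i-Y_j$ is the difference of the independent vectors $X_i+W$ and $Y_j+W$. So (P2) holds with $p_{ij}=[X_i-Y_j]$.

Consider a desmic motion. Simple zeros vary analytically, so near any time the motion runs along a unique analytic branch with parameter $\tau=\theta$. Put $F=|\det G|^{-1/4}G$. Then $K$ is self-adjoint and traceless. Since $\ddot G=-G$, equation \eqref{eq:ode} holds for some $\gamma,\delta$, and so $\dot K=-K^2+\gamma K+\delta I$.

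Name the rulings so that each shadower has constant $b$. By (D1), $h=0$ and $h_a\neq0$ at that shadower. There \eqref{eq:KE} gives
\[
\frac{\partial h}{\partial\tau}=-\tfrac12\ip{\dot KE}{E}=\tfrac12\ip{KE}{KE}=-h_ah_b .
\]
Differentiating $h=0$ along the motion now yields $\dot a=h_b$, while $u=-h_a\neq0$. The shadowees behave symmetrically. Thus \eqref{eq:framed} holds and the branch is framed.

Lemma \ref{lem:N} and $N=\gamma K+\delta I$ give $\dot u/u=\gamma=\dot v/v$, which is \eqref{eq:main}. By (D2) and Lemma \ref{lem:cond}, each pair has a fixed point along the branch. It is unique, because the two agents have different tangent lines and so their line of sight is not constant. The fixed point is therefore a locally constant function of time, and hence constant.

Finally, in a concerted motion the chords of any two agents between two given times are coplanar, by \eqref{eq:conc}. The same then holds for their tangent lines. In a desmic engagement the clock is not constant, and some shadowers have skew tangent lines. So no engagement is of both kinds. This completes the classification.

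\section{Examples of camouflage between teams}\label{sec:ex}

Any formation satisfying (P1) gives a concerted engagement when it is translated. We now look at the desmic family, and at what happens with smaller teams.

\subsection{The desmic surface}

\begin{proposition}\label{prop:surf}
In a desmic engagement, all agents stay on the fixed quartic surface
\begin{equation}\label{eq:surf}
\ip ZZ\,\ip{SZ}{SZ}=\ip Z{SZ}^2 ,
\end{equation}
and each path lies on an algebraic curve of degree at most four.
\end{proposition}

\begin{proof}
By (D1), $GZ$ is orthogonal to $GZ$ and $G'Z$, and hence to $Z$ and $SZ$. So the Gram determinant of $Z,SZ$ vanishes, which is \eqref{eq:surf}. If this equation held identically, the irreducible form $\ip ZZ$ would divide $\ip Z{SZ}$. Then $S$ would be scalar, which (D1) excludes.

Each position is an algebraic function of $[\cos\theta:\sin\theta]$. To bound the degree of its curve, intersect it with a general complex plane. If $U_1,U_2$ span $\Pi_e$, then the line $G^{-1}\Pi_e$ is given by $\ip Z{GU_1}=\ip Z{GU_2}=0$. It meets the plane in one point $Z$, whose coordinates are quadratic forms in $(\cos\theta,\sin\theta)$. On that line, $\ip Z{GZ}=-\sin\theta\,\ip{G'Z}{GZ}$. So $\ip Z{GZ}$ is a quintic form that vanishes when $\sin\theta=0$, and by (D1) it is not identically zero. Its other roots, at most four, account for all intersections of a general plane with the curve.
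\end{proof}

If $S$ has distinct eigenvalues $s_0,\dots,s_3$, then in suitable complex coordinates \eqref{eq:surf} becomes $\sum_{k<l}(s_k-s_l)^2Z_k^2Z_l^2=0$. This is the classical desmic quartic \cite{Hu,DK}, which explains our name for the family.

\subsection{An attack given by elliptic functions}\label{sec:ell}

Take the Jacobi functions of modulus $\mu\in(0,1)$ and real quarter period $\omega$. Put $\mathbf f(s)=(\sn s,\cn s,\dn s)$, and multiply and divide triples coordinate by coordinate. Choose distinct phases with $0<\xi_i<\eta_j<\omega$ for all $i,j$. In ordinary Cartesian coordinates, let
\begin{equation}\label{eq:ell}
x_i(t)=\frac{\mathbf f(\xi_i+t)}{\mathbf f(t)},\qquad
y_j(t)=\frac{\mathbf f(\eta_j-t)}{\mathbf f(t)},\qquad
p_{ij}=\frac{\mathbf f\bigl((\eta_j-\xi_i)/2\bigr)}{\mathbf f\bigl((\eta_j+\xi_i)/2\bigr)},
\end{equation}
for $0<t<t_f=\frac12\min(\eta_j-\xi_i)$. The two teams run towards each other along one space curve, while that curve is stretched along the three axes.

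The camouflage can be checked directly. Fix $i,j$, and put $c=(\eta_j+\xi_i)/2$ and $r=(\eta_j-\xi_i)/2-t>0$. Multiplication by $\mathbf f(t)\mathbf f(c)$ is an invertible linear map. It sends $p_{ij}$, $x_i$ and $y_j$ to the points $\mathbf f(s)\mathbf f(s+r)$ with $s=t$, $c-r$ and $c$ respectively. All such points lie on one line, by the classical addition formulae
\begin{align*}
\cn s\,\cn(s+r)+\dn r\,\sn s\,\sn(s+r)&=\cn r,\\
\dn s\,\dn(s+r)+\mu^2\cn r\,\sn s\,\sn(s+r)&=\dn r .
\end{align*}
Moreover $t<c-r<c$, and $\sn s\,\sn(s+r)$ increases on this range. So every shadower lies strictly between every shadowee and the corresponding fixed point. All $mn$ ratios in \eqref{eq:k} satisfy $0<k<1$.

The curve $\mathbf f$ is analytic and not planar. We can therefore choose the phases so that no four of the points $\mathbf f(\xi_i),\mathbf f(\eta_j)$ are coplanar. By analyticity, (P1) then fails at only finitely many times, and \eqref{eq:ell} is an engagement on some interval $(t_0,t_f)$.

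At time $t_f$ exactly one shadower meets one shadowee. They meet away from their fixed point, since the meeting point has first coordinate greater than $1$ and the fixed point has first coordinate less than $1$. Their line of sight is not constant, since the analytic curve $x_i(t)$ tends to different points at infinity as $t\to0$ and $t\to\omega$. By Corollary \ref{cor:cap} below, the engagement is desmic whenever $m,n\ge5$.

\subsection{Four shadowers flying in straight lines}

Let all agents lie on the saddle $(a,b,ab)$, and put
\[
g(\beta,t)=\frac{(\beta+1)(t-\beta)}{2t+\beta-3\beta^2}.
\]
Give four shadowers the coordinates
\[
(a_i,b_i)=(0,\,t),\qquad \bigl(1,\,-\tfrac t2\bigr),\qquad \bigl(\tfrac12,\,3-2t\bigr),\qquad \Bigl(\tfrac13,\,\frac{t}{4-3t}\Bigr).
\]
Give the shadowees the coordinates $(\alpha_j,\beta_j)=(g(\beta_j,t),\beta_j)$, for any number of distinct constants $\beta_j>1$. Substitution shows that $g(b_i(t),t)=a_i$ for each $i$.

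Both $b_i$ and $\alpha_j$ are nonconstant M\"obius functions of $t$, and $\alpha_j=a_i$ at the time when $b_i=\beta_j$. So $1/(\beta_j-b_i)$ and $1/(a_i-\alpha_j)$ have the same pole, and their derivatives are proportional. This is equation \eqref{eq:main} with $F=I$. Lemma \ref{lem:cond}, which concerns one pair at a time, shows that every pair is camouflaged.

For $t\notin\{0,1,2\}$, the numerator and denominator of $g$ are coprime quadratics in $\beta$. The curve $\beta\mapsto[E(g(\beta,t),\beta)]$ is then a twisted cubic, and it contains all the agents. Except at finitely many times they are distinct points of it, so no four are coplanar. On a suitable interval we have an engagement.

It is not concerted, because the shadowers follow skew lines. If it were desmic, these four lines would lie on the quadrics $\ip{GZ}{GZ}=0$ for an interval of values of $\theta$, by section \ref{sec:conv}. These quadrics would then coincide. So $G'G^{-1}$ would be scalar, contrary to (D1). This proves the last statement of Theorem \ref{thm}.

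\section{Possible Applications}

\subsection{Guidance against an unpredictable shadowee}

In a desmic engagement the paths are laid down in advance, and only the clock is free. Theorem \ref{thm} and Proposition \ref{prop:surf} therefore leave one form of motion for erratic flight.

\begin{corollary}
Let $m,n\geq5$. If the path of even one agent in an engagement lies on no algebraic curve of degree at most four, then the engagement is concerted. In particular, every two team-mates also stay collinear with a fixed point.
\end{corollary}

To write this in ordinary coordinates, choose a reference shadowee $T$. Put $Z_T+W=(1,\mathbf r_T)/\epsilon(t)$ and $Z_e-Z_T=(c_e,\mathbf d_e)$. Then \eqref{eq:conc} becomes
\begin{equation}\label{eq:law}
\mathbf r_e=k_e\,(\mathbf r_T+\epsilon\,\mathbf d_e),\qquad k_e=\frac1{1+c_e\epsilon}.
\end{equation}
If $c_e\neq0$, this is \eqref{eq:k} with fixed point $\mathbf d_e/c_e$. If $c_e=0$, it is camouflage at infinity. The law needs only the present position of $T$ and one shared scalar. It also predicts that the quantities $(1-k_e)/k_e$ keep constant proportions, which could be tested on recorded tracks.

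\subsection{Capturing one member of a group}

\begin{corollary}\label{cor:cap}
Let $m,n\geq5$, and let all positions in an engagement converge as $t\to t_f$. Suppose that a shadower and a shadowee, whose line of sight is not constant, meet in the limit away from their fixed point. Then either all $m+n$ agents meet there, or the engagement is desmic.
\end{corollary}

\begin{proof}
Suppose that the engagement is concerted. The fixed point of the pair is unique, so it is $[X_i-Y_j]$. If $W(t)$ had a limit $W_*$ along some sequence $t\to t_f$, then $X_i+W_*$ and $Y_j+W_*$ would both lie in the one-dimensional subspace of the meeting point. So would $X_i-Y_j$, contrary to hypothesis. Hence $|W(t)|\to\infty$, and by \eqref{eq:conc} all agents have the same limit.
\end{proof}

Thus the desmic family is the only one that can single out a victim in this way, and \eqref{eq:ell} shows that it can.

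\subsection{Energy}

We return to the question of \cite{CS}, for teams covered by Theorem \ref{thm}. If the fixed points and the paths of two shadowees are prescribed, each shadower lies on two known lines and there is nothing to optimise. Suppose instead that the agents cooperate to reduce $J=\frac12\int\sum_e|\dot{\mathbf r}_e|^2\,dt$ between given end positions, where dots now mean $d/dt$ and the paths are twice continuously differentiable.

In a concerted engagement with $\mathbf r_T$ prescribed, the one free function is $\epsilon(t)$. From \eqref{eq:law}, $\partial\mathbf r_e/\partial\epsilon=k_e(\mathbf r_e-\mathbf r_T)/\epsilon$. The Euler--Lagrange equation is therefore
\[
\sum_e k_e\,\ddot{\mathbf r}_e\cdot(\mathbf r_e-\mathbf r_T)=0 .
\]
The orthogonality condition of \cite{CS} survives as a weighted sum over the formation. In a desmic engagement only the timing along a given arc of placements is free. By the Cauchy--Schwarz inequality, $J$ is least when the arc is traversed once at constant total kinetic energy.

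\section{Conclusion}

For teams of at least five, with no four agents in a plane, every engagement is concerted or desmic. The concerted motions can follow an arbitrary path, but they tie all the camouflage ratios to one scalar. The desmic motions are confined to a quartic surface, but they allow the capture of one shadowee while the others remain apart. With four shadowers the classification fails, however many shadowees there are.

We have not classified the motions of smaller teams, or of formations that violate (P1). Planar formations have further examples: on a plane cubic with its group law, the points $\xi_i+t$ and $\eta_j-t$ are always collinear with $-(\xi_i+\eta_j)$. We also leave open how closely an approximately camouflaged team must follow one of the two exact families.

\end{document}
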